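# Parsimony without normality: when the signal variance decides predictive parsimony

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of priors is predictively parsimonious if the Kullback–Leibler (KL) divergences between successive induced signal distributions are summable. Riha et al. (2026) relate this property to the signal variances $V_d$ when every signal is exactly Gaussian. We remove this assumption for exchangeable global-local priors, with unconstrained or simplex weights and exchangeable predictors. If the variances are finite, parsimony holds if and only if $\sum_d\log^2(V_{d+1}/V_d)<\infty$. A corresponding criterion covers infinite-variance priors such as the horseshoe. The main tool needs no moment assumptions: adding one term to a sum of $d$ Gaussian variables with exchangeable random scales changes its law by at most $3/d^2$ in KL divergence. In $n$ dimensions the bound has the optimal order $n/d^2$. Without exchangeability, even monotone convergence of the variance can fail to give parsimony, and we provide a logarithmic moment condition that restores it.

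## 1 Introduction

Modellers who expand a model step by step would like each new component to change the prior predictions only a little. Riha et al. (2026) propose two ways to make this precise. *Second-order predictive consistency* asks that the signal variance $V_d$ converges as the model size $d$ grows. *Predictive parsimony* asks that the KL divergences between successive signal distributions $q_d$ are summable.

Their central formal result, Lemma 3.2.3, compares the two properties when $q_d=\mathrm{normal}(0,V_d)$. Neither implies the other. If $\inf_dV_d>0$, both hold exactly when $V_d$ converges and $\sum_d(V_{d+1}-V_d)^2<\infty$. In particular, monotone convergence to a positive limit is enough.

However, integrating over a random scale makes the signal non-Gaussian. The lemma therefore does not apply to the R2D2 prior, the horseshoe prior, or even independent normal priors with normal predictors. In the revised version of their paper, Riha et al. leave parsimony of global-local priors to a direct comparison of the signal distributions. We carry out this comparison for whole classes of priors. Specifically, we

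- Characterise parsimony for exchangeable global-local priors, with the Gaussian lemma as a special case (Theorem 3.2.1).
- Bound the effect of one added component, in any dimension and without moment assumptions (Theorem 3.2.2).
- Show that the monotone criterion fails for general non-exchangeable priors, and give a condition under which it holds (Theorem 3.2.3).

### 1.1 Takeaways for modellers

**(1) Heavy tails do not threaten parsimony.** Exchangeable global-local priors whose hyperpriors do not change with $d$ are parsimonious. Apart from a mild condition on the first step for simplex weights, no moments are needed.

**(2) Rescaling with model size can be checked directly.** Multiplying all coefficients by $s_d$ preserves parsimony if the increments of $\log s_d$ are square-summable. For normal, R2D2 and horseshoe priors this is also necessary.

**(3) Ordered components need a further check.** For basis expansions, the marginal variance alone does not decide parsimony. It also matters how small the conditional variance can be.

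### 1.2 Related work

**Successive sums.** For distributions with a non-negative characteristic function, Zaitsev bounded the Kolmogorov distance between the $d$-th and $(d+1)$-th convolution powers by a dimension-dependent constant over $d$ (see Götze and Zaitsev, 2018). The subordination theorems of Gomilko and Tomilov (2014, 2015) give this rate in total variation for Gaussian mixtures such as subordinated Brownian motions. Axelrod et al. (2022) compare sample means at nearby sample sizes in total variation, under moment conditions. Bounds in these distances do not control the KL divergence. Entropic central limit theorems (Barron, 1986) and Fisher information bounds for Gaussian mixtures (Eskenazis and Gavalakis, 2023) compare a sum with its Gaussian limit and require at least a finite variance. We are not aware of an earlier KL bound for successive sums that is uniform over all mixing distributions.

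**Volume sampling.** Our proof deletes a component with probability proportional to one minus its leverage. This is one step of the reverse iterative volume sampling of Dereziński and Warmuth (2018), which builds on Avron and Boutsidis (2013). Dereziński et al. (2019) study the related reweighting of independent samples by determinants. The deletion rule comes from this literature, and we use it here to compare sums of different lengths.

### 1.3 Structure of this paper

Section 2 introduces the priors. Section 3 states the results, Section 4 applies them, and Section 5 discusses their limits. The proofs are in Appendices A–C.

## 2 Methods

### 2.1 Key concepts

**Consistency and parsimony.** Let $\eta_d$ be the signal of the model of size $d$. Let $q_d$ be its law after integrating over parameters and predictors, and let $V_d$ be its variance. Following Riha et al. (2026), we write $\mathrm S$ for the prior sequences whose $V_d$ are finite and convergent, and $\mathrm F$ for those with
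$$\sum_{d\ge1}D_{\rm KL}(q_{d+1}\|q_d)<\infty .$$
Membership in $\mathrm F$ implies $q_{d+1}\ll q_d$ for all $d$. The second argument of $\mathrm{normal}(\cdot,\cdot)$ is always a variance or a covariance matrix.

**Exchangeable global-local priors.** Let $\eta_d=\sum_{j\le d}\theta_jx_j$, with conditionally independent coefficients
$$\theta_j\mid\tau,g\sim\mathrm{normal}(0,\;s_d^2\,\tau^2\phi_{d,j}).$$
Here $s_d>0$ is an arbitrary deterministic sequence. The weights are either *unconstrained*, $\phi_{d,j}=g_j$, or on the *simplex*, $\phi_{d,j}=g_j/(g_1+\dots+g_d)$. We assume:

- **(A1)** The infinite sequence $(\tau,g_j)_{j\ge1}$ is exchangeable, with $\tau>0$, $g_j\ge0$ and $\Pr(g_1>0)>0$.
- **(A2)** The infinite sequence $(x_j)_{j\ge1}$ is exchangeable and independent of the parameters, with $\mathbb E x_1^2=1$.
- **(A3)** For simplex weights, $g_j>0$ and $\mathbb E|\log(g_1/g_2)|<\infty$.

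Assumption (A2) allows discrete and equicorrelated predictors. The logarithmic moment in (A3) is used only for the step from $d=1$ to $d=2$.

**Typical scale.** Let $\Omega_d=\tau^2\sum_{j\le d}\phi_{d,j}$, so that $V_d=s_d^2\,\mathbb E\Omega_d$. We say that the prior *has a typical scale* if there are $b_d>0$, $K<\infty$ and $\delta>0$ with
$$\Pr(b_d\le\Omega_d\le Kb_d)\ge\delta\quad\text{for all large }d.\tag{1}$$
This always holds for simplex weights, where $\Omega_d=\tau^2$.

### 2.2 Illustrative example: Part 1

Take unconstrained weights, $s_d=\tau=1$ and independent standard normal predictors. Given $W_d=\sum_{j\le d}g_jx_j^2$, the signal is $\mathrm{normal}(0,W_d)$. Applying the Gaussian formula conditionally and using convexity gives
$$D_{\rm KL}(q_{d+1}\|q_d)\le\tfrac12\,\mathbb E\Big[\frac{W_{d+1}}{W_d}-1-\log\frac{W_{d+1}}{W_d}\Big].$$
For independent normal priors ($g_j=1$), the right side is infinite when $d\le2$. For the horseshoe prior, where the $\sqrt{g_j}$ are independent half-Cauchy variables (Carvalho et al., 2010), it is infinite for every $d$. Conditioning on the scales therefore does not extend the Gaussian lemma.

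## 3 Properties of global-local priors

### 3.1 Intuition

The bound in Section 2.2 obtains the smaller model by deleting the last component, which occasionally carries almost all the variance. Exchangeability lets us delete another component instead. We choose it at random, avoiding those with high leverage. This biases the law of the remaining components, but a determinant identity shows that the bias costs only $O(d^{-2})$. Averaging over the deleted index gives a Gaussian mixture that is also within $O(d^{-2})$ of the conditional law of the full signal, for every realisation of the scales.

### 3.2 Formalisation

**Theorem 3.2.1 (Consistency and parsimony for global-local priors).** *Assume (A1)–(A3), and let $c_d=s_{d+1}^2/s_d^2$.*

*(i) Every $D_{\rm KL}(q_{d+1}\|q_d)$ is finite. If $d\ge4$ and $|c_d-1|\le1/2$, then*
$$D_{\rm KL}(q_{d+1}\|q_d)\le\frac{42}{(d-3)^2}+(c_d-1)^2 .$$
*In particular, the prior sequence is in $\mathrm F$ whenever $\sum_d\log^2c_d<\infty$.*

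*(ii) If the prior has a typical scale, it is in $\mathrm F$ if and only if $\sum_d\log^2c_d<\infty$.*

*(iii) If $V_1<\infty$, the prior has a typical scale, and it is in $\mathrm F$ if and only if*
$$\sum_{d\ge1}\log^2\frac{V_{d+1}}{V_d}<\infty.\tag{2}$$
*Hence it is in $\mathrm S\cap\mathrm F$ if and only if $V_d$ converges and (2) holds.*

To recover the Gaussian setting, take independent random signs as predictors, unconstrained weights, $\tau=g_j=1$ and $s_d^2=V_d/d$. For variances bounded away from zero and infinity, (2) is equivalent to $\sum_d(V_{d+1}-V_d)^2<\infty$. Thus the criterion of Riha et al. holds unchanged for every finite-variance prior in our class.

Within each such family, we can choose $s_d$ to make $V_d=d$, which is in $\mathrm F$ but not $\mathrm S$, or $V_d=2^{-d}$, which is in $\mathrm S$ but not $\mathrm F$. The sequence $V_d=1/d$ is in both. So the condition $\inf_dV_d>0$, listed as necessary in the first version of their lemma and assumed in the revised version, is not needed.

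The main ingredient is the following inequality. It also applies to the joint law of the signal at $n$ inputs.

**Theorem 3.2.2 (Cost of one more component).** *Let $(v_j,g_j)_{j\ge1}$ be any infinite exchangeable sequence in $\mathbb R^n\times(0,\infty)$. Let $Z_j$ be independent standard normal variables, independent of this sequence. Write $\mu_d$ and $\bar\mu_d$ for the laws of*
$$\sum_{j\le d}Z_jv_j\qquad\text{and}\qquad\Big(\sum_{j\le d}g_j\Big)^{-1/2}\sum_{j\le d}Z_jv_j .$$

*(i) For $d\ge2n-1$,*
$$D_{\rm KL}(\mu_{d+1}\|\mu_d)\le\frac{3n}{(d+1-n)^2}.$$

*(ii) For $d\ge5n-1$,*
$$D_{\rm KL}(\bar\mu_{d+1}\|\bar\mu_d)\le\frac{21n}{(d+1-4n)^2}.$$

*(iii) The order in (i) is optimal. If the $v_j$ are independent $\mathrm{normal}(0,I_n)$ and $d\ge n$, the divergence in (i) is at least $n/(16(d+1)^2)$. If $n=1$ and the $v_j$ are i.i.d. with any law such that $v_1\ne0$ almost surely, it is at least $1/(2e^2(d+1)^2)$.*

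Exchangeability cannot simply be dropped from Theorem 3.2.1. The next result concerns priors in which each new component adds conditional variance, with arbitrary dependence between the components' scales.

**Theorem 3.2.3 (Ordered components).** *Let $0<W_1\le W_2\le\cdots$ be random variables whose limit $W_\infty$ has finite mean, and let $\eta_d\mid W_d\sim\mathrm{normal}(0,W_d)$. Then $V_d$ converges monotonically to a positive limit.*

*(i) The sequence need not be in $\mathrm F$, even if every $D_{\rm KL}(q_{d+1}\|q_d)$ is finite.*

*(ii) It is in $\mathrm F$ if*
$$\mathbb E\Big[\Big(1+\log_+\frac1{W_1}\Big)\log\frac{W_\infty}{W_1}\Big]<\infty.\tag{3}$$

Theorem 3.2.1 is proved in Appendix A, Theorem 3.2.2 in Appendix B, and Theorem 3.2.3 in Appendix C.

### 3.3 Illustrative example: Part 2

Apply Theorem 3.2.2 with $v_j=\sqrt{g_j}\,x_j$ to the two priors of Section 2.2. For both of them and every $d\ge1$,
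$$\frac1{2e^2(d+1)^2}\le D_{\rm KL}(q_{d+1}\|q_d)\le\frac3{d^2}.$$
The horseshoe prior is thus parsimonious at the same rate as independent normal priors, although its signal variance is infinite.

## 4 Examples of predictively parsimonious priors

### 4.1 R2D2 and horseshoe priors

The R2D2 prior (Zhang et al., 2022) with a fixed Dirichlet concentration $a>0$ has simplex weights with independent $g_j\sim\mathrm{Gamma}(a,1)$, and $s_d=1$. By Theorem 3.2.1(i), it is parsimonious for every $a$ and every fixed prior on $R^2$ and the residual variance. This includes choices with $\mathbb E\tau^2=\infty$, which are not in $\mathrm S$. It also includes the pseudo-$R^2$ prior that Riha et al. use for logistic regression.

For the horseshoe prior with an independent global scale, $\Pr(g_1>t)\sim(2/\pi)t^{-1/2}$. Hence $d^{-2}\sum_{j\le d}g_j$ converges in law to a positive stable variable, and (1) holds with $b_d$ proportional to $d^2$. The prior is parsimonious exactly when $\sum_d\log^2c_d<\infty$, for example when $s_d$ is any power of $d$.

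### 4.2 Priors on function space

Consider a Bayesian neural network with $d$ exchangeable units in its last hidden layer and independent $\mathrm{normal}(0,1/d)$ output weights. Let $v_j$ contain the activations of unit $j$ at $n$ fixed inputs, and set $g_j=1$. By Theorem 3.2.2(ii) and data processing, the expected log Bayes factor of width $d+1$ against width $d$, under the wider model, is at most $21n/(d+1-4n)^2$ for $d\ge5n-1$. This holds for every activation function and every shared observation model.

Next, consider the Hilbert space approximate Gaussian process (Solin and Särkkä, 2020) with a squared exponential kernel, length-scale $\ell$ and marginal variance $\sigma^2$. Let $x$ lie in a compact subset of the domain $(-L,L)$. With $\vartheta=\pi(x+L)/(2L)$ and $t=\pi^2\ell^2/(8L^2)$, the conditional variance is
$$W_d=\frac{\sqrt{2\pi}\,\sigma^2\ell}{L}\sum_{j\le d}e^{-tj^2}\sin^2(j\vartheta).$$
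Comparison with an integral gives $W_\infty\le2\sigma^2$. Since $|\sin j\vartheta|\le j|\sin\vartheta|$,
$$\log(W_\infty/W_1)\le\log\sum_{j\ge1}j^2e^{-t(j^2-1)} .$$
The right side is $O(e^{-3t})$ as $t\to\infty$ and $O(|\log t|)$ as $t\to0$. Also, $\log_+(1/W_1)\le C+t+|\log\ell|+|\log\sigma^2|$. Theorem 3.2.3(ii) therefore gives parsimony whenever $\mathbb E\sigma^2<\infty$ and both $\log\ell$ and $\log\sigma$ have finite second moments. The $\mathrm{InvGamma}(2,1)$ hyperpriors of Riha et al. meet these conditions.

## 5 Discussion

For exchangeable global-local priors with finite variance, parsimony depends on the variance sequence alone, however far the signal is from normal. With infinite variance, the deterministic scale $s_d$ takes over this role.

Our results have several limitations. First, the law of $(\tau,g)$ is fixed, so Dirichlet concentrations that change with $d$ are not covered. Second, for unconstrained priors with infinite variance and no typical scale, we prove only sufficiency. Third, the regression results average over the predictors, as the definition of $q_d$ requires, and do not condition on an observed design matrix. Finally, the theorems concern prior predictions. They do not prove the empirical finding of Riha et al. that large models match selected submodels on test data.

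## Appendix A. Consistency and parsimony for global-local priors

We use the standard properties of $D_{\rm KL}$: joint convexity, the chain rule, data processing, joint lower semicontinuity under weak convergence, and Pinsker's inequality $2\,\mathrm{TV}^2\le D_{\rm KL}$. For $\lambda>0$, the Rényi divergence
$$D_{1+\lambda}(Q\|R)=\lambda^{-1}\log\mathbb E_Q(dQ/dR)^\lambda$$
also satisfies data processing. The Donsker–Varadhan inequality $\mathbb E_Pf\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$, with $f=\lambda\log(dQ/dR)$, gives the well-known weak triangle inequality
$$D_{\rm KL}(P\|R)\le(1+\lambda^{-1})D_{\rm KL}(P\|Q)+D_{1+\lambda}(Q\|R).\tag{4}$$

**Proof of Theorem 3.2.1.** Let $\eta_d^\circ=\eta_d/s_d$ have law $q_d^\circ$, and put $\Delta_d=D_{\rm KL}(q_{d+1}^\circ\|q_d^\circ)$. In law, $\eta_d^\circ=\sqrt{W_d}\,Z$, where $W_d=\tau^2\sum_j\phi_{d,j}x_j^2$ and $Z$ is an independent standard normal variable.

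*Part (i).* The triples $(\tau,g_j,x_j)$ are exchangeable. Apply Theorem 3.2.2 with $n=1$ and $v_j=\tau\sqrt{g_j}\,x_j$. Its first part involves only the $v_j$ and gives $\Delta_d\le3/d^2$ for unconstrained weights and all $d$. Its second part gives $\Delta_d\le21/(d-3)^2$ for simplex weights and $d\ge4$.

We next show that $\Delta_d<\infty$ for simplex weights and $d\le3$. Let $W^{-j}$ be $W_{d+1}$ recomputed, with renormalised weights, after deleting component $j$. By exchangeability,
$$q_d^\circ=\mathbb E\,\frac1{d+1}\sum_{j\le d+1}\mathrm{normal}(0,W^{-j}).$$
Using convexity and keeping one term of this mixture,
$$\Delta_d\le\log(d+1)+\mathbb E\min_jD_{\rm KL}\big(\mathrm{normal}(0,W_{d+1})\,\|\,\mathrm{normal}(0,W^{-j})\big).$$
The minimum is zero if $W_{d+1}=0$, so suppose $W_{d+1}>0$. If $d\ge2$, some index carries at most half of each of the sums $\sum g_j$ and $\sum g_jx_j^2$. For this index $W_{d+1}/W^{-j}\in[1/2,2]$, so the minimum is bounded. If $d=1$, delete the index with the smaller $x_j^2$. Then $\min_i\phi_{2,i}\le W_2/W^{-j}\le1$. The minimum is at most $-\frac12\log\min_i\phi_{2,i}$, which is integrable by (A3).

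Now let $Q_d$ be the law of $s_{d+1}\eta_d^\circ$, so that $D_{\rm KL}(q_{d+1}\|Q_d)=\Delta_d$. Multiplication by the independent factor $s_d\sqrt{W_d}$ sends $\mathrm{normal}(0,c_d)$ to $Q_d$ and $\mathrm{normal}(0,1)$ to $q_d$. By (4) and data processing,
$$D_{\rm KL}(q_{d+1}\|q_d)\le(1+\lambda^{-1})\Delta_d+D_{1+\lambda}\big(\mathrm{normal}(0,c_d)\,\|\,\mathrm{normal}(0,1)\big).$$
The last term is finite when $\lambda(c_d-1)<1$, so every divergence is finite. For $\lambda=1$ and $|c_d-1|\le1/2$, it equals $-\frac12\log(1-(c_d-1)^2)\le(c_d-1)^2$. This proves the bound. If $\sum_d\log^2c_d<\infty$, then $c_d\to1$ and the bound is summable.

*Part (ii).* Only necessity remains. On $\{\Omega_d>0\}$ write $W_d=\Omega_dA_d$. Given $(\tau,g)$, the variable $A_d$ is a convex combination of the $x_j^2$ and has mean one.

Choose $L\ge1$ with $\mathbb E(x_1^2-L)_+\le1/8$. Conditionally on $(\tau,g)$, convexity gives
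$$\mathbb E[A_d;A_d>2L]\le2\,\mathbb E(A_d-L)_+\le1/4 .$$
Thus $1\le\frac12+2L\Pr(\frac12\le A_d\le2L)+\frac14$, and this conditional probability is at least $1/(8L)$. Combine this with (1) and the event $1\le|Z|\le2$. We obtain constants $\delta',K'>0$ such that, for all large $d$, the variable $\log|\eta_d^\circ|$ lies in some interval of length $K'$ with probability at least $\delta'$.

Let $\gamma_d=\frac12|\log c_d|$. If $\gamma_d>0$, cover that interval by at most $K'/\gamma_d+1$ intervals of the form $(t,t+\gamma_d]$. One of them has probability at least $\delta'\gamma_d/(K'+\gamma_d)$. This probability is the difference at $t+\gamma_d$ between the distribution functions of $\log|\eta_d^\circ|$ and $\log|\eta_d^\circ|+\gamma_d$. It is therefore at most $\mathrm{TV}(Q_d,q_d)$. The triangle and Pinsker inequalities give
$$\Big(\frac{\delta'\gamma_d}{K'+\gamma_d}\Big)^2\le\mathrm{TV}(Q_d,q_d)^2\le\Delta_d+D_{\rm KL}(q_{d+1}\|q_d).$$
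For a sequence in $\mathrm F$ the right side is summable. Hence $\gamma_d\to0$ and $\sum_d\gamma_d^2<\infty$.

*Part (iii).* For simplex weights, (1) holds and $V_d=s_d^2\,\mathbb E\tau^2$. For unconstrained weights, $V_d=s_d^2\,d\,\mathbb E[\tau^2g_1]$. By the law of large numbers for exchangeable sequences, $\Omega_d/d$ converges almost surely to a finite limit with mean $\mathbb E[\tau^2g_1]>0$. So (1) holds with $b_d$ proportional to $d$. In both cases
$$0\le\log(V_{d+1}/V_d)-\log c_d\le1/d,$$
and the claim follows from part (ii). $\square$

## Appendix B. The cost of one more component

We first prove two supporting lemmas. Write $[N]=\{1,\dots,N\}$ and $T_J=\sum_{j\in J}v_jv_j^T$.

**Lemma B.1 (Deletion by leverage).** *Let $\xi_j=(v_j,g_j)$ be i.i.d., where $v_1$ has a density on $\mathbb R^n$. Let $\nu=N-n\ge1$, and define*
$$h_j=v_j^TT_{[N]}^{-1}v_j,\qquad p_j=(1-h_j)/\nu .$$
*Let $P_J$ be a probability measure that depends measurably on the unordered collection $(\xi_j)_{j\in J}$. Then $p_j>0$, $\sum_{j\le N}p_j=1$, and*
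$$D_{\rm KL}\big(\mathbb EP_{[N]}\,\|\,\mathbb EP_{[N-1]}\big)\le2\,\mathbb E\,D_{\rm KL}\Big(P_{[N]}\,\Big\|\sum_jp_jP_{[N]\setminus\{j\}}\Big)+\frac n{\nu^2}.$$

*Proof.* Almost surely, any $n$ of the vectors are linearly independent. Hence $1-h_j=\det T_{[N]\setminus\{j\}}/\det T_{[N]}>0$. Also $\sum_jh_j=n$, so $\sum_jp_j=1$.

Let $Q=\mathbb E\sum_jp_jP_{[N]\setminus\{j\}}$. By symmetry,
$$Q=\mathbb E[\rho\,P_{[N-1]}],\qquad\rho=\frac N\nu\,\mathbb E[1-h_N\mid\xi_1,\dots,\xi_{N-1}],\qquad\mathbb E\rho=1 .$$
Data processing gives $D_2(Q\|\mathbb EP_{[N-1]})\le\log\mathbb E\rho^2$. By (4) with $\lambda=1$ and convexity, it suffices to show that $\mathbb E\rho^2\le1+n/\nu^2$.

Add one more independent vector $v_{N+1}$, and define the $(N+1)\times(N+1)$ matrix
$$M_{ij}=\delta_{ij}-v_i^TT_{[N+1]}^{-1}v_j .$$
It is an orthogonal projection of rank $\nu+1$. By Sylvester's determinant identity, its principal minor on an index set $I$ equals $\det T_{[N+1]\setminus I}/\det T_{[N+1]}$. Let $\Delta$ be the minor on $\{N,N+1\}$. Then
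$$1-h_N=\frac{\det T_{[N-1]}}{\det T_{[N]}}=\frac{\Delta}{M_{N+1,N+1}},\qquad\frac{\det T_{[N-1]}}{\det T_{[N-1]\cup\{N+1\}}}=\frac\Delta{M_{NN}} .$$
These two ratios are i.i.d. given $\xi_1,\dots,\xi_{N-1}$. Since $0\le\Delta\le M_{NN}M_{N+1,N+1}$,
$$\frac{\nu^2}{N^2}\,\mathbb E\rho^2=\mathbb E\frac{\Delta^2}{M_{NN}M_{N+1,N+1}}\le\mathbb E\Delta=\frac{\nu(\nu+1)}{N(N+1)} .$$
The last equality holds because the $\binom{N+1}2$ principal minors of order two are identically distributed and sum to $\binom{\nu+1}2$. Therefore
$$\mathbb E\rho^2\le1+\frac n{\nu(N+1)}\le1+\frac n{\nu^2}.\qquad\square$$

**Lemma B.2 (Averaging over the deleted index).** *Let $\nu\ge n$. Let $u_1,\dots,u_N\in\mathbb R^n$ satisfy $\sum_ju_ju_j^T\preceq I_n$ and $k_j:=|u_j|^2<1$. Let $p_j$ be probability weights with $p_j\le(1-k_j)/\nu$. Let $0\le f_j\le1/(3n+1)$ with $\sum_jf_j\le1$. Then*
$$D_{\rm KL}\Big(\mathrm{normal}(0,I_n)\,\Big\|\sum_jp_j\,\mathrm{normal}\Big(0,\frac{I_n-u_ju_j^T}{1-f_j}\Big)\Big)\le\frac{17n}{2\nu^2}.$$
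*If all $f_j$ are zero, the bound improves to $n/\nu^2$.*

*Proof.* Let $z\sim\mathrm{normal}(0,I_n)$. The density of component $j$ relative to the law of $z$ is
$$L_j=\frac{(1-f_j)^{n/2}}{(1-k_j)^{1/2}}\exp\Big(\frac{f_j|z|^2-y_j}2\Big),\qquad y_j=\frac{(1-f_j)(u_j^Tz)^2}{1-k_j}.$$
Put $r=\sum_jp_jL_j$ and $Y=-\sum_jp_j\log L_j$. Since $\mathbb Er=1$, the divergence equals $\mathbb E[r-1-\log r]$. Jensen's inequality gives $-\log r\le Y$. We will use
$$-\log(1-t)-t\le t^2\qquad(0\le t\le1/2).\tag{5}$$

*Step 1: mean and variance of $Y$.* By (5), $-2\,\mathbb E\log L_j\le nf_j^2+k_j/(1-k_j)$. Since $\sum_jf_j^2\le1/4$ and $\sum_jk_j\le n$,
$$\mathbb EY\le\frac{n/4+n}{2\nu}<\frac34 .$$
Up to an additive constant, $Y=\frac12z^TAz$ with
$$A=\sum_j\frac{p_j(1-f_j)}{1-k_j}u_ju_j^T-\Big(\sum_jp_jf_j\Big)I_n .$$
Both matrices in this difference lie between $0$ and $I_n/\nu$. Hence $\|A\|_{\rm op}\le1/\nu$, and $\operatorname{Var}Y=\frac12\operatorname{tr}A^2\le n/(2\nu^2)$.

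*Step 2: reduction to variances.* We claim that, pointwise,
$$r-1-\log r\le(r-1)^2+(Y-\mathbb EY)^2 .$$
The ratio
$$\frac{r-1-\log r}{(r-1)^2}=\int_0^1\frac{t\,dt}{1+t(r-1)}$$
decreases in $r$ and is below one at $r=1/e$. This proves the claim for $r\ge1/e$. For $r<1/e$, put $w=-\log r>1$. Then $(Y-\mathbb EY)^2\ge(w-3/4)^2\ge w-1$ and $(r-1)^2\ge r$. Adding these proves the claim. The divergence is therefore at most $\operatorname{Var}r+\operatorname{Var}Y$.

*Step 3: variance of $r$.* The function $r$ is even, so its Hermite expansion has no term of degree one. The Gaussian Poincaré inequality then holds in the form $\operatorname{Var}r\le\frac12\mathbb E|\nabla r|^2$. We have
$$\nabla r=\Big(\sum_jp_jf_jL_j\Big)z-\sum_ja_ju_j,\qquad a_j=\frac{p_jL_j(1-f_j)\,u_j^Tz}{1-k_j}.$$
Let $\varepsilon=\max_jf_j$ and $\Lambda=\exp(\varepsilon(|z|^2-n)_+/2)$. Then $p_jL_j\le\Lambda(1-k_j)^{1/2}e^{-y_j/2}/\nu$. So the first term of $\nabla r$ has norm at most $\Lambda|z|/\nu$. For the second, $\sum_ju_ju_j^T\preceq I_n$ gives
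$$\Big|\sum_ja_ju_j\Big|^2\le\sum_ja_j^2\le\frac{\Lambda^2}{\nu^2}\sum_jy_je^{-y_j}.$$

If all $f_j$ are zero, the first term vanishes and $\Lambda=1$. By concavity,
$$\mathbb E[y_je^{-y_j}]\le\mathbb E\frac{y_j}{1+y_j}\le\frac{\mathbb Ey_j}{1+\mathbb Ey_j}=k_j .$$
Thus $\operatorname{Var}r\le n/(2\nu^2)$, and the divergence is at most $n/\nu^2$.

In general,
$$y_je^{-y_j}\le\min(y_j,\tfrac12)\le(1-k_j)y_j+\frac{k_j}2\le(u_j^Tz)^2+\frac{k_j}2 .$$
These terms sum to at most $|z|^2+n/2$, so $|\nabla r|^2\le\Lambda^2(4|z|^2+n)/\nu^2$. We have $\varepsilon\le1/4$ and $n\varepsilon^2\le1/16$. By (5),
$$\mathbb Ee^{\varepsilon(|z|^2-n)}=e^{-n\varepsilon}(1-2\varepsilon)^{-n/2}\le e^{2n\varepsilon^2}\le e^{1/8}.$$
Inserting a factor $|z|^2$ multiplies this expectation by $n/(1-2\varepsilon)\le2n$. Since $\Lambda^2\le1+e^{\varepsilon(|z|^2-n)}$,
$$\mathbb E|\nabla r|^2\le\frac{(5+9e^{1/8})\,n}{\nu^2}\le\frac{16n}{\nu^2}.$$
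Hence $\operatorname{Var}r\le8n/\nu^2$, and adding $\operatorname{Var}Y$ completes the proof. $\square$

**Proof of Theorem 3.2.2.** For the upper bounds, de Finetti's theorem and convexity let us assume that the pairs are i.i.d. We may also assume that $v_1$ has a density. To see this, add independent $\mathrm{normal}(0,\epsilon I_n)$ noise to each $v_j$. The resulting laws converge weakly to $\mu_d$ and $\bar\mu_d$ as $\epsilon\to0$, and the bounds pass to the limit by lower semicontinuity.

*Part (i).* Use Lemma B.1 with $N=d+1$ and $P_J=\mathrm{normal}(0,T_J)$, so that $\nu=d+1-n\ge n$. After the linear change of variables $T_{[N]}^{-1/2}$, the inner divergence is that of Lemma B.2 with $u_j=T_{[N]}^{-1/2}v_j$, $k_j=h_j$ and $f_j=0$. The total is at most $2n/\nu^2+n/\nu^2$.

*Part (ii).* Let $m=3n$, $N=d+1-m$ and $\nu=N-n=d+1-4n\ge n$. We condition on the $m$ largest weights, which makes every remaining normalised weight small.

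Using a randomised probability integral transform, write $g_j=G^{-1}(U_j)$. Here $G^{-1}$ is the quantile function of $g_1$, the $U_j$ are uniform on $(0,1)$, and the pairs $(U_j,v_j)$ are i.i.d. For a sample of size $k\in\{d,d+1\}$, let $\Xi$ list the $m$ pairs with the largest $U_j$, in decreasing order of $U_j$. Let $U_*$ be the smallest of these $m$ values.

On the set of decreasing lists, $\Xi$ has density
$$k(k-1)\cdots(k-m+1)\,U_*^{\,k-m}$$
with respect to the product law. The likelihood ratio of $k=d+1$ to $k=d$ is thus $(d+1)U_*/(d+1-m)$. Under $k=d+1$, we have $\mathbb EU_*=(d+2-m)/(d+2)$. By Jensen's inequality, the KL divergence between the two laws of $\Xi$ is at most
$$\log\frac{(d+1)(d+2-m)}{(d+1-m)(d+2)}=\log\Big(1+\frac m{N(d+2)}\Big)\le\frac{3n}{\nu^2}.\tag{6}$$

Given $\Xi$, the remaining $N$ or $N-1$ pairs are i.i.d. from the original law conditioned on $U<U_*$. This conditional law is the same for both sample sizes, and $v$ still has a density under it. Relabel the remaining pairs starting from one. Let $T_*$ and $B_*$ be the sums of $vv^T$ and of $g$ over $\Xi$, and set
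$$P_J=\mathrm{normal}\Big(0,\frac{T_*+T_J}{B_*+\sum_{j\in J}g_j}\Big).$$
The conditional laws of the two normalised sums are $\mathbb E[P_{[N]}\mid\Xi]$ and $\mathbb E[P_{[N-1]}\mid\Xi]$, so Lemma B.1 applies. After standardising $P_{[N]}$, its inner divergence is that of Lemma B.2 with
$$u_j=(T_*+T_{[N]})^{-1/2}v_j,\qquad f_j=\frac{g_j}{B_*+\sum_{i\le N}g_i}.$$
Clearly $\sum_ju_ju_j^T\preceq I_n$ and $\sum_jf_j\le1$. Since $T_*\succeq0$, we have $k_j\le h_j<1$ and hence $p_j\le(1-k_j)/\nu$. Since $B_*\ge mg_j$, we have $f_j\le1/(3n+1)$.

The conditional divergence is therefore at most $(17+1)n/\nu^2$. The chain rule, (6) and data processing give the bound $21n/\nu^2$.

*Part (iii).* For standard normal $v_j$, the squared norm of the sum is a product of independent $\chi^2_d$ and $\chi^2_n$ variables. Its mean is $nd$ and its variance is $2nd(n+d+2)$. Let $f(\eta)=|\eta|^2-n(d+\frac12)$. The means of $f$ under $\mu_{d+1}$ and $\mu_d$ differ by $n$. For $d\ge n$,
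$$\int f^2\,d(\mu_{d+1}+\mu_d)=2n(d+1)(n+d+3)+2nd(n+d+2)+\frac{n^2}2\le8n(d+1)^2 .$$
Let $H^2=\int(\sqrt{d\mu_{d+1}}-\sqrt{d\mu_d})^2$, which is at most the KL divergence. The Cauchy–Schwarz inequality gives $n^2\le2H^2\cdot8n(d+1)^2$. This proves the first lower bound.

For the second, $\psi(t)=\mathbb Ee^{-t^2v_1^2/2}$ decreases continuously from one to zero on $[0,\infty)$. Choose $t$ with $\psi(t)=d/(d+1)$. The means of $\cos(t\eta)$ under $\mu_d$ and $\mu_{d+1}$ differ by
$$\psi(t)^d(1-\psi(t))\ge\frac1{e(d+1)} .$$
This difference is at most $2\,\mathrm{TV}(\mu_{d+1},\mu_d)$, and Pinsker's inequality completes the proof. $\square$

## Appendix C. Ordered components

**Proof of Theorem 3.2.3.** Monotone convergence gives $V_d\uparrow\mathbb EW_\infty\in(0,\infty)$.

*Part (i).* Let $J$ be a positive integer-valued variable with $\Pr(J\ge k)=k^{-1/2}$, and set
$$W_d=\exp(\min\{0,\,d-2J\}).$$
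Then $W_d\uparrow1$. Since $1\le W_{d+1}/W_d\le e$, every divergence is finite by convexity. This signal arises from a global-local prior with random signs as predictors, $\tau=1$, and the non-exchangeable weights $W_j-W_{j-1}$, where $W_0=0$.

Consider the test function $|\eta|^{2\pi\mathrm i}$, which has modulus one. We have
$$\mathbb E|\eta_d|^{2\pi\mathrm i}=\kappa\,\mathbb EW_d^{\pi\mathrm i},\qquad\kappa=\mathbb E|Z|^{2\pi\mathrm i}=\frac{2^{\pi\mathrm i}\,\Gamma(\frac12+\pi\mathrm i)}{\sqrt\pi}\ne0 .$$
Moreover, $W_d^{\pi\mathrm i}$ equals $(-1)^d$ for $d\le2J$ and equals $1$ for $d\ge2J$. Hence
$$2\,\mathrm{TV}(q_{d+1},q_d)\ge|\kappa|\,\big|\mathbb EW_{d+1}^{\pi\mathrm i}-\mathbb EW_d^{\pi\mathrm i}\big|=2|\kappa|\Pr(2J>d)\ge2|\kappa|d^{-1/2}.$$
Pinsker's inequality gives $D_{\rm KL}(q_{d+1}\|q_d)\ge2|\kappa|^2/d$, which is not summable.

*Part (ii).* Choose $0<t_0\le t_1$ with $\Pr(t_0\le W_1,\ W_\infty\le t_1)\ge1/2$. As measures, $q_d\ge\frac12\sqrt{t_0/t_1}\;\mathrm{normal}(0,t_0)$ for every $d$. So there is a constant $C$, independent of $d$ and $w>0$, with
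$$D_{\rm KL}(\mathrm{normal}(0,w)\|q_d)\le C\big(1+w+\log_+(1/w)\big).\tag{7}$$

Let $E_d=\{W_{d+1}>2W_d\}$ and $\varepsilon_d=\Pr(E_d)$. Define a random measure $R_d$ to be $q_d$ on $E_d$ and $(1-\varepsilon_d)\,\mathrm{normal}(0,W_d)$ otherwise. Then $\mathbb ER_d\le q_d$. The log-sum inequality, applied to $\mathrm{normal}(0,W_{d+1})$ and $R_d$, gives
$$\begin{aligned}D_{\rm KL}(q_{d+1}\|q_d)\le{}&\tfrac12\,\mathbb E\Big[\frac{W_{d+1}}{W_d}-1-\log\frac{W_{d+1}}{W_d};\,E_d^c\Big]-(1-\varepsilon_d)\log(1-\varepsilon_d)\\&+\mathbb E\big[D_{\rm KL}(\mathrm{normal}(0,W_{d+1})\|q_d);\,E_d\big].\end{aligned}$$
For $1\le c\le2$ we have $\frac12(c-1-\log c)\le\log c$. The middle term is at most $\varepsilon_d$. Using (7),
$$D_{\rm KL}(q_{d+1}\|q_d)\le\mathbb E\log\frac{W_{d+1}}{W_d}+(C+1)\,\mathbb E\Big[1+W_{d+1}+\log_+\frac1{W_1};\,E_d\Big].$$

Now sum over $d$. The first terms telescope to $\mathbb E\log(W_\infty/W_1)$. At most $\log_2(W_\infty/W_1)$ of the events $E_d$ occur. The corresponding values $W_{d+1}$ at least double from one occurrence to the next, so they sum to at most $2W_\infty$. Therefore
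$$\sum_{d\ge1}D_{\rm KL}(q_{d+1}\|q_d)\le C'\,\mathbb E\Big[W_\infty+\Big(1+\log_+\frac1{W_1}\Big)\log\frac{W_\infty}{W_1}\Big],$$
which is finite by (3). $\square$
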